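# The Cost of Rotating a Non-Radial Kernel on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel density estimator on the sphere $S_d$, $d\ge2$, can be formed by rotating the kernel either to each observation or to the point of estimation. The two constructions coincide for radial kernels. Here they are compared for general Lipschitz kernels with compact support and smooth densities. The rotations are any fixed measurable choice, and the smoothing parameters are deterministic, with $h_n\to0$ and $h_{n+1}/h_n=1+O(1/n)$.

The second construction always attains the Euclidean rate of the mean integrated squared error. For the first, suitable rotations exist for all kernels of all orders exactly when $d=3$ or $7$, and for all kernels of order two exactly when $d\ne2$. The main result concerns the first construction with a non-circular elliptical kernel on $S_2$. The best rate that a choice of rotations can guarantee is $n^{-3/5}$, instead of $n^{-2/3}$. It is attained by rotations that jump along the equator. The usual rotations, which are singular at only one or two points, guarantee no more than $n^{-1/2}$.

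**Key words and phrases:** elliptical kernel, frame field, kernel estimator, quasiregular map, rate of convergence, spherical data.

**AMS subject classifications:** Primary 62G07; secondary 62H11, 30C62, 57R25.

## 1 Introduction

Let $X_1,\dots,X_n$ be a sample from a density $f$ with respect to the surface measure $\mu$ of the unit sphere $S_d\subset\mathbf R^{d+1}$, $d\ge2$. Klemelä (manuscript) motivates the kernel estimator by fixing a pole $\eta$, a function $K_h$ concentrated near $\eta$, and rotations $R_y$ with $R_yy=\eta$. He records two possible definitions,

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_h(R_{X_i}x),\tag{1}$$

$$\tilde f_n(x)=\frac1n\sum_{i=1}^nK_h(R_xX_i).\tag{2}$$

Their Euclidean counterparts differ only by a reflection of the kernel. On the sphere they agree when the kernel is radial, and Klemelä passes at once to that case. This article asks whether they are equally good for other kernels, and how much is lost when they are not.

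The estimator (1) is continuous and integrates to one, whereas (2) need not have either property. The distinction resembles that between sample-point and balloon estimators (Terrell and Scott, 1992). Choosing the rotations amounts to choosing a tangent frame at every point, and this can be done continuously only on $S_1$, $S_3$ and $S_7$ (Bott and Milnor, 1958; Kervaire, 1958). That fact does not settle the question. A discontinuity may be invisible in an integrated risk, or it might be concealed by rapid oscillation of the frames.

The rates of Hall, Watson and Cabrera (1987), Bai, Rao and Zhao (1988), Klemelä (2000) and Pelletier (2005) are for radial kernels, as are those of Georgiadis and Percival (2025) and Bae and Polonik (2026). The closest work on non-radial kernels is Wu and Wu (2022). Their rates concern a kernel placed in a chart at the point of estimation, as in (2). McEwen (2026) shows that directional kernels on $S_2$ are incompatible with equivariant smoothing, but does not consider risk. I know of no earlier result on the rate of (1) with a non-radial kernel.

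Identify $\eta^\perp$ with $\mathbf R^d$, and write $\exp_yw=y\cos|w|+w\sin|w|/|w|$ for $w\perp y$.

**Definition 1.1** *A rotation field is a Borel map $y\mapsto R_y\in SO(d+1)$ with $R_yy=\eta$. A kernel of order $s\ge2$ is a Lipschitz function $K:\mathbf R^d\to\mathbf R$, supported in the unit ball, with $\int K=1$ and $\int z^\alpha K(z)\,dz=0$ for $1\le|\alpha|<s$. For $0<h\le1$ and $|z|<\pi$,*

$$K_h(\exp_\eta z)=h^{-d}K(z/h)\,(|z|/\sin|z|)^{d-1}.$$

The last factor is Pelletier's volume correction. When $s=2$, replacing it by a normalizing constant changes the bias by $O(h^2)$ and affects none of the results. Throughout, $f$ is infinitely differentiable, and the rotation field does not depend on $n$, $h$ or the data.

**Definition 1.2** *A deterministic sequence $h_n\to0$ is regular if $h_{n+1}/h_n=1+O(1/n)$. An estimator attains the rate $n^{-a}$ at $f$ if its mean integrated squared error is $O(n^{-a})$ along some regular sequence. It beats this rate if the error is $o(n^{-a})$ along some regular sequence.*

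Every sequence $Cn^{-b}(\log n)^c$ with $b>0$ is regular. The *Euclidean rate* is $n^{-2s/(2s+d)}$. The *test densities* are the $d+2$ densities proportional to $1,\ 2+x_1,\dots,2+x_{d+1}$.

Section 2 reduces the risk to the bias. Section 3 determines the role of the dimension. Section 4 contains the main result, the optimality of $n^{-3/5}$ on $S_2$. The proofs occupy Sections 5–8.

## 2 The Bias and the Risk

For $z\in\mathbf R^d$ put

$$e_z(y)=R_y^{-1}z,\qquad \Phi_z(y)=\exp_ye_z(y).$$

The coordinate vectors of $\mathbf R^d$ give an orthonormal tangent frame $e_1,\dots,e_d$.

The expectation of $\tilde f_n(x)$ is $\int K(z)f(\Phi_{hz}x)\,dz$. By Taylor's theorem its bias is $O(h^s)$ uniformly in $x$, and its variance is $O(n^{-1}h^{-d})$. Thus *the estimator (2) attains the Euclidean rate with every rotation field*. From now on only (1) is considered.

The bias $b_h=\mathrm E\hat f_n-f$ is linear in $f$, bounded uniformly in $h$, and satisfies

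$$\int\psi\,b_h\,d\mu=\iint f(y)K(z)\,[\psi(\Phi_{hz}y)-\psi(y)]\,dz\,d\mu(y)\tag{3}$$

for continuous $\psi$.

**Lemma 2.1** *Let $\gamma>0$ and $a=2\gamma/(2\gamma+d)$. The rate $n^{-a}$ is attained at $f$ if and only if $\|b_h\|_2=O(h^\gamma)$ as $h\to0$. If it is beaten, then $\|b_h\|_2=o(h^\gamma)$.*

Where the field is smooth, the bias has an expansion. For $s=2$ it involves the tensor field $\Sigma=\int K(z)\,e_z\otimes e_z\,dz$.

**Lemma 2.2** *Suppose that on a cap with centre $x$ and radius $r\le1$ the rotation field is smooth, with derivatives of each order $j$ bounded by $A_jr^{-j}$. Then*

$$|b_h(x)|\le C\min\{1,(h/r)^s\}.$$

*If $s=2$ and $h\le r$, then*

$$b_h(x)=\tfrac12h^2\operatorname{div}\operatorname{div}(f\Sigma)(x)+O((h/r)^3).$$

*The constants depend only on $d$, $s$, $K$, $f$ and the $A_j$.*

The proofs of these lemmas are given in Section 5.

Two standard fields will be needed. The *geodesic field* rotates $y$ to $\eta$ in the plane spanned by these points:

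$$e_z(y)=z-\frac{z'y}{1+\eta'y}(y+\eta).$$

At $y=-\eta\cos r+\xi\sin r$, where $\xi\in S_{d-1}$, this equals $z-(z'\xi)[(1+\cos r)\xi+\eta\sin r]$. Hence Lemma 2.2 applies with a radius comparable to the distance from $-\eta$.

For $d=2$ or $4$, identify $\mathbf R^d$ with the complex numbers or the quaternions. At $y=\eta\cos\theta+\xi\sin\theta$ put $w_1=\partial y/\partial\theta$ and $w_q=q\xi$ for imaginary $q$, and extend linearly in $q$. A *meridian field* is $e_z=w_{Az}$, with $A\in SO(d)$ fixed. Lemma 2.2 applies with a radius comparable to $\sin\theta$. On $S_2$ these are the rotations with constant third Euler angle.

## 3 The Role of the Dimension

Let us begin with kernels of arbitrary order.

**Theorem 3.1**

(i) *If $d\in\{3,7\}$ or $d>2s$, there is a rotation field with which every kernel of order $s$ attains the Euclidean rate at every $f$. If $d<2s$, the geodesic field attains the rate $n^{-1/2}$ with every such kernel and every $f$.*

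(ii) *Let $d\notin\{3,7\}$ and $s>d/2+1$. There is a smooth kernel of order $s$ with the following property. For every rotation field there is a test density at which no rate $n^{-a}$ with $a>(d+2)/(2d+2)$ is attained. In particular, the Euclidean rate is not attained there.*

Thus the two definitions can be made equally good for all kernels of all orders only on $S_3$ and $S_7$. For order two, which is the relevant order for nonnegative kernels, the answer is different.

**Theorem 3.2** *Let $d\ge3$. For every kernel of order two there is a rotation field which attains the rate $n^{-4/(d+4)}$ at every $f$.*

The case $d=4$ is critical, and depends on a cancellation for a suitable meridian field. The orders $s>2$ with $d/2\le s\le d/2+1$ are left undecided when $d\notin\{3,7\}$. The proofs of both theorems are given in Section 6.

## 4 The Two-Dimensional Sphere

Let $d=s=2$, so that the Euclidean rate is $n^{-2/3}$. A kernel is called *elliptical* if

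$$K(z)=L(z_1^2/a_1^2+z_2^2/a_2^2),\qquad L\ge0,\quad 0<a_1<a_2.$$

The Epanechnikov kernel with a non-scalar bandwidth matrix is an example, since the direction of the axes can be absorbed into the rotation field.

Suppose that $K\circ S=K$ for some reflection $S$ of $\mathbf R^2$. Let $\sigma$ be the reflection of $\mathbf R^3$ in the plane of the equator, and let $e^+$ be the geodesic field. The *folded field* equals $e^+$ on the northern hemisphere, and on the southern hemisphere it equals

$$e^-_z(y)=-\sigma\,e^+_{Sz}(\sigma y).$$

This frame has the correct orientation because $\det\sigma=\det(-S)=-1$. The construction is analogous to a twin boundary in a crystal (Ball and James, 1987).

**Theorem 4.1**

(i) *If a kernel of order two is invariant under a reflection, the folded field attains the rate $n^{-3/5}$ at every $f$.*

(ii) *If the kernel is elliptical, then for every rotation field there is a test density at which the rate $n^{-3/5}$ is not beaten.*

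Part (ii) assumes no regularity of the rotations beyond measurability. The test densities are not exceptional: the proof shows that the smooth $f$ with $\|b_h\|_2=o(h^{3/2})$ form a proper linear subspace. Writing $z=z_1+iz_2$, the only properties of the kernel that will be used are

$$K(z)=K(-z)=K(\bar z),\qquad \int z^{2k}K(z)\,dz\ne0\quad(k\ge1).\tag{4}$$

They hold for elliptical kernels, for which the integral equals

$$2\pi a_1a_2\binom{2k}{k}\Big(\frac{a_1^2-a_2^2}{4}\Big)^k\int_0^\infty L(r^2)r^{2k+1}dr.$$

By Lemmas 2.1 and 2.2, the geodesic and meridian fields attain $n^{-1/2}$. The next theorem shows that they can guarantee no more. It also shows that the symmetry in Theorem 4.1 (i) cannot be omitted.

**Theorem 4.2**

(i) *Let the kernel be elliptical. Suppose that the rotation field is $C^1$ outside a finite set $Z_0$, with derivative $O(1/\operatorname{dist}(\cdot,Z_0))$. Then $n^{-1/2}$ is not beaten at the uniform density.*

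(ii) *There is a smooth nonnegative kernel of order two with which no rotation field beats $n^{-1/2}$ at the uniform density.*

With the integrated absolute error, the loss of rate can be avoided.

**Theorem 4.3** *With a meridian field, any kernel of order two and $h=n^{-1/6}$,*

$$\mathrm E\int|\hat f_n-f|\,d\mu=O(n^{-1/3}).$$

The proofs are given in Section 7. The main step in Theorem 4.1 (ii) is the following compactness result. As usual, $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$.

**Proposition 4.4** *Let $v:\mathbf C\to\mathbf C$ be measurable with $|v|=1$. Suppose that, on every compact set,*

$$\int|v(x+\tau)-v(x)|^2dx=o(|\tau|)\qquad(\tau\to0).\tag{5}$$

*Suppose also that*

$$\partial v=i\bar\partial\varphi+F\tag{6}$$

*for a real $\varphi\in L^2_{loc}$ and some $F\in L^3_{loc}$. Let $p_j\to p\in\mathbf C$ and $r_j\downarrow0$. Then a subsequence of $V_j(X)=v(p_j+r_jX)^2$ converges in $L^2_{loc}(\mathbf C)$. Its limit belongs to $H^1_{loc}(\mathbf C\setminus Z)$ for some closed discrete set $Z$.*

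For $F=0$, equation (6) is the system of plane perfect plasticity. Its regular solutions describe Hencky–Prandtl nets. Gevirtz (2000) studies the isolated singularities of these nets and their connection with maps having constant principal strains. That connection is used here, although no regularity beyond (5) is available. Related results for the eikonal equation are in De Lellis and Ignat (2015). The proof of Proposition 4.4 is given in Section 8.

## 5 The Proofs for Section 2

**Proof of Lemma 2.1.** Since rotations preserve $\mu$ and $\mathrm E\hat f_n$ is bounded,

$$\mathrm E\|\hat f_n-f\|_2^2=\|b_h\|_2^2+\frac{\|K\|_2^2+o(1)}{nh^d}.$$

If $\|b_h\|_2=O(h^\gamma)$, take $h_n=n^{-1/(2\gamma+d)}$.

Conversely, suppose the risk is at most $\epsilon_nn^{-a}$ along a regular sequence, with $\epsilon_n$ bounded. The variance term gives $n^{-1}\le Ch_n^{2\gamma+d}$. Therefore $\|b_{h_n}\|_2^2\le C\epsilon_nh_n^{2\gamma}$. Every small $h$ lies between $h_n$ and $h_{n+1}$ for some large $n$. As $K$ is Lipschitz,

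$$\|b_h-b_{h_n}\|_\infty\le C|h/h_n-1|=O(1/n)=o(h^\gamma).$$

Both assertions follow. □

**Proof of Lemma 2.2.** Use normal coordinates at $x$, magnified by $1/r$. In them the map $(t/r,y)\mapsto\Phi_t(y)$ has bounded derivatives of every order, and is the identity in $y$ when $t=0$. For $|t|\le cr$ with $c$ small, $\Phi_t$ is thus a diffeomorphism on the cap of radius $r/2$. It moves points by the distance $|t|$, so no point outside this cap is mapped near $x$.

It follows that $\Phi_t(X_1)$ has a smooth density $f_t$ near $x$, and $|\partial_t^\alpha f_t(x)|\le C_\alpha r^{-|\alpha|}$. For $h\le cr$,

$$\mathrm E\hat f_n(x)=\int K(z)f_{hz}(x)\,dz,$$

and Taylor's theorem gives the stated bounds. For $h>cr$ they follow from the boundedness of $b_h$.

When $s=2$, expanding the right side of (3) gives $\frac12h^2\int f\langle\Sigma,\nabla^2\psi\rangle\,d\mu+O(h^3)$. This identifies the coefficient of $h^2$. □

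## 6 The Proofs for Section 3

Let $\Pi_\ell$ be the projection onto the spherical harmonics of degree $\ell$. Let $\mathcal B^\alpha$ be the closure of the smooth functions in the Besov space $B^\alpha_{2,\infty}$. On the sphere, $G\in\mathcal B^\alpha$ means

$$\sum_{\lambda\le\ell<2\lambda}\|\Pi_\ell G\|_2^2=o(\lambda^{-2\alpha}),\qquad\lambda\to\infty.$$

The following standard facts will be used (Triebel, 1992).

- $H^\alpha\subset\mathcal B^\alpha\subset H^{\alpha'}$ for $\alpha'<\alpha$.
- The spaces can be localized to charts and are preserved by smooth multipliers. Elliptic regularity holds in them.
- In dimension two, functions in $\mathcal B^{1/2}$ satisfy (5), and functions in $\mathcal B^1$ have vanishing mean oscillation.

**Lemma 6.1** *Let*

$$K(z)=L_0(|z|)+\sum_{j=1}^dz_jL_j(|z|),$$

*where $L_1,\dots,L_d$ are linearly independent smooth functions supported in $(0,1)$. If $f$ is a test density and $\|b_h\|_2=o(h^\gamma)$, then $\operatorname{div}(fe_j)\in\mathcal B^{\gamma-1}$ for each $j$.*

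**Proof.** Let $\psi$ be a spherical harmonic of degree $\ell\ge2$. Let $P_\ell(t)$ be the zonal harmonic of this degree, as a function of the angle $t$, with $P_\ell(0)=1$. By separation of variables about $y$, the averages of $\psi(\Phi_{t\xi}y)$ and of $\xi_j\psi(\Phi_{t\xi}y)$ over $\xi\in S_{d-1}$ are, respectively,

$$P_\ell(t)\psi(y)\qquad\text{and}\qquad-\frac{P_\ell'(t)}{\ell(\ell+d-1)}\langle e_j,\nabla\psi\rangle(y).$$

Since $\Pi_\ell f=0$, equation (3) gives

$$\Pi_\ell b_h=\frac1\ell\sum_{j=1}^d\Lambda_{j\ell}(\ell h)\,\Pi_\ell\operatorname{div}(fe_j),\qquad \Lambda_{j\ell}(t)=\frac{|S_{d-1}|}{\ell+d-1}\int_0^1L_j(r)r^dP_\ell'(tr/\ell)\,dr.$$

By the Mehler–Heine formula (Szegő, 1975, Theorem 8.1.1), $P_\ell(t/\ell)$ converges locally uniformly in $\mathbf C$ to the average $J(t)$ of $\cos(t\xi_1)$ over $S_{d-1}$. Therefore

$$\Lambda_{j\ell}(t)\to\Lambda_j(t)=|S_{d-1}|\int_0^1L_j(r)r^dJ'(tr)\,dr.$$

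The entire functions $\Lambda_j$ are linearly independent. Indeed, no even Taylor coefficient of $J$ vanishes. A vanishing combination of the $\Lambda_j$ would thus make the same combination of the $L_j$ orthogonal to every $r^{d+1+2k}$, and hence zero.

Consequently the Gram matrices of $\Lambda_{1\ell},\dots,\Lambda_{d\ell}$ in $L^2([2,4],dt/t)$ are uniformly positive definite for large $\ell$. So, for large $\lambda$,

$$\sum_{\lambda\le\ell<2\lambda}\ell^{-2}\sum_j\|\Pi_\ell\operatorname{div}(fe_j)\|_2^2\le C\int_{1/\lambda}^{4/\lambda}\|b_h\|_2^2\,\frac{dh}h=o(\lambda^{-2\gamma}).\qquad\square$$

**Proof of Theorem 3.1.** (i) On $S_3$ and $S_7$ take a smooth global frame. Lemma 2.2 gives $b_h=O(h^s)$. For the geodesic field in any dimension it gives

$$\|b_h\|_2^2\le C\int_0^\pi\min\{1,(h/r)^{2s}\}\,r^{d-1}dr.$$

This is $O(h^{2s})$ if $d>2s$, and $O(h^d)$ if $d<2s$. Apply Lemma 2.1.

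(ii) Take $K$ as in Lemma 6.1, with a smooth radial part of order $s$ and with $\int L_j(r)r^{d+k}dr=0$ for $j\ge1$ and $0\le k<s$. Then $K$ has order $s$.

Suppose that a rate of the excluded kind is attained at every test density. Lemma 2.1 gives $\|b_h\|_2=o(h^\gamma)$ for all of them, with some $\gamma>d/2+1$. By Lemma 6.1 and Sobolev embedding, $\operatorname{div}e_j$ and $\operatorname{div}(x_ie_j)$ are continuous. The $i$th Cartesian component of $e_j$ is

$$\langle e_j,\nabla x_i\rangle=\operatorname{div}(x_ie_j)-x_i\operatorname{div}e_j.$$

Thus the frame agrees almost everywhere with a continuous orthonormal frame. This is impossible for $d\notin\{1,3,7\}$. □

**Proof of Theorem 3.2.** Only $d=4$ remains. The following calculation for a meridian field is valid also for $d=2$. For an imaginary unit $q$,

$$\nabla_{w_1}w_1=\nabla_{w_1}w_q=0,\qquad\nabla_{w_q}w_1=w_q\cot\theta,\qquad\nabla_{w_q}w_q=-w_1\cot\theta,$$

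$$\operatorname{div}w_1=(d-1)\cot\theta,\qquad\operatorname{div}w_q=0.$$

The tensor $\Sigma$ has constant coefficients in this frame. Diagonalizing its imaginary block gives

$$\Sigma=m\,w_1\otimes w_1+c\,(w_1\otimes w_q+w_q\otimes w_1)+\sum_{l=1}^{d-1}m_l\,w_{q_l}\otimes w_{q_l},$$

with constant imaginary units $q,q_l$. Hence

$$\operatorname{div}\Sigma=\cot\theta\,[(dm-\operatorname{tr}\Sigma)w_1+dc\,w_q],$$

$$\operatorname{div}\operatorname{div}\Sigma=(dm-\operatorname{tr}\Sigma)\,[(d-2)\cot^2\theta-1].$$

The last expression is bounded if $d=2$. If $d=4$, choose $A$ so that $m=\operatorname{tr}\Sigma/4$. This is possible because $\operatorname{tr}\Sigma/4$ is the average over all directions of the second moment of $K$. The expression then vanishes.

In both cases $\operatorname{div}\operatorname{div}(f\Sigma)=O(1/r)$, where $r=\sin\theta$. By Lemma 2.2,

$$|b_h|\le Ch^2/r+C\min\{1,(h/r)^3\}.\tag{7}$$

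For $d=4$, squaring and integrating against $r^3dr$ gives $\|b_h\|_2^2=O(h^4)$. □

## 7 The Proofs for Section 4

**Proof of Theorem 4.3.** Integrating (7) against $r\,dr$ gives $\|b_h\|_1=O(h^2)$. By the Schwarz inequality, $\mathrm E\|\hat f_n-\mathrm E\hat f_n\|_1=O((nh^2)^{-1/2})$. □

**Proof of Theorem 4.1 (i).** Each half of the folded field extends smoothly across the equator. Thus $b_h=O(h^2)$ uniformly at distance more than $h$ from the equator.

Let $x$ be within distance $h$ of the equator, and let $x_0$ be the nearest point on it. Use normal coordinates at $x_0$, magnified by $1/h$, with the second axis pointing north. Denote the coordinates of $x$ and $y$ by $X$ and $Y$. Let $K^\pm$ be the image of $K$ under the isometry $z\mapsto e_z^\pm(x_0)$. Since $K$ is Lipschitz,

$$h^2K_h(R_yx)=K^\pm(X-Y)+O(h)\qquad\text{for }\pm Y_2>0.$$

Therefore

$$\mathrm E\hat f_n(x)=f(x)\Big[\int_{z_2<X_2}K^+(z)\,dz+\int_{z_2>X_2}K^-(z)\,dz\Big]+O(h).$$

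Now $\eta'e_z^-(x_0)=\eta'e^+_{Sz}(x_0)$ and $K\circ S=K$. Hence $K^+$ and $K^-$ have the same second marginal, and the bracket equals one.

So $b_h=O(h)$ on a band of area $O(h)$, and $\|b_h\|_2^2=O(h^3)$. Apply Lemma 2.1. □

For the lower bounds, cover $S_2$ by two oriented stereographic charts, with metric $\rho^2|dx|^2$, $x\in\mathbf C$. In a chart $e_z=uz/\rho$, where $|u|=1$. Call $u^m(p_j+r_j\,\cdot)$, with $p_j\to p\in\mathbf C$ and $r_j\downarrow0$, a *blow-up sequence* of $u^m$.

The next lemma is a form of the hairy ball theorem for vanishing mean oscillation. Its idea is due to Brezis and Nirenberg (1995); see also Canevari, Segatti and Veneroni (2015).

**Lemma 7.1** *For every rotation field and every $m\ge1$, the function $u^m$ fails to have locally vanishing mean oscillation in one of the charts. Hence it has a blow-up sequence with no subsequence converging in $L^2_{loc}$ to a constant.*

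**Proof.** The functions $u^m$ represent a unit section of the $m$th tensor power of the complex tangent line bundle, whose Euler number is $2m$. Mollify in each chart and combine the results by a partition of unity. If the mean oscillations vanished, the lengths of these smooth sections would tend uniformly to one. There would then be a continuous section without zeros, which is impossible. □

**Lemma 7.2** *Assume (4), and let $\|b_h\|_2=o(h)$ for the uniform density. Suppose that a blow-up sequence of $u^4$ converges in $L^2_{loc}$ to $V\in H^1_{loc}(\mathbf C\setminus Z)$, where $Z$ is closed and discrete. Then $V$ is constant.*

**Proof.** Put $u_j=u(p_j+r_j\,\cdot)$. Fix $t>0$ and $\psi\in C_c^\infty(\mathbf C)$. Apply (3) with $h=\rho(p)tr_j$ and the test function $\psi((\cdot-p_j)/r_j)$. The left side is $o(r_j^2)$. In the chart, $\Phi_{hz}(y)=y+hu(y)z/\rho(y)+O(h^2)$. Division by $r_j^2$ therefore gives

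$$\iint K(z)\,[\psi(Y+tu_j(Y)z)-\psi(Y)]\,dz\,dY\to0.$$

Pass to a subsequence along which $u_j^m$ has a weak-$*$ limit $U_m$ for each integer $m$. Then $U_{4k}=V^k$. The Taylor remainders in $t$ are uniform in $j$, so each Taylor coefficient of the limit vanishes:

$$\sum_{l+m=N}\frac{M_{lm}}{l!\,m!}\int U_{l-m}\,\partial^l\bar\partial^m\psi=0,\qquad M_{lm}=\int z^l\bar z^mK(z)\,dz,\quad N\ge1.$$

By (4), $M_{lm}=M_{ml}$ and $M_{2k,0}\ne0$. Put

$$E_k(\psi)=\int(U_{2k}\,\partial^{2k}\psi+\overline{U_{2k}}\,\bar\partial^{2k}\psi).$$

The identity with $N=2k$ expresses $E_k(\psi)$ as a linear combination of the $E_{k-m}(\Delta^m\psi)$, $0<m<k$, and of $\int\Delta^k\psi=0$. By induction $E_k=0$ for all $k\ge1$. This extends to Schwartz functions $\psi$.

For a Gaussian $\psi$, the function

$$t\mapsto\frac14\int\sum_{\omega^4=V(Y)}\psi(Y+t\omega)\,dY$$

extends to an entire function. Its Taylor coefficients of positive order are combinations of terms $E_{2k}(\Delta^m\psi)$ and $\int\Delta^m\psi$, so they vanish. The function thus equals $\int\psi$.

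As this holds for all Gaussians, the measure $\frac14\int\sum_\omega\delta_{Y+t\omega}\,dY$ is Lebesgue measure. In particular, for every measurable fourth root $\omega(Y)$ of $V(Y)$, every $t>0$ and every Borel set $B$,

$$|\{Y:Y+t\omega(Y)\in B\}|\le4|B|.\tag{8}$$

The function $V$ is approximately differentiable almost everywhere. Suppose that its derivative is nonzero at such a point $Y_0$. On a set of density one at $Y_0$,

$$V(Y)=V(Y_0)(1+4i\langle\alpha,Y-Y_0\rangle)+o(|Y-Y_0|),\qquad0\ne\alpha\in\mathbf R^2.$$

Choose a fourth root $\omega_0$ of $V(Y_0)$ with $\langle\alpha,i\omega_0\rangle<0$, and let $\omega(Y)$ be a root of $V(Y)$ nearest to $\omega_0$. The approximate Jacobian of $Y+t\omega(Y)$ at $Y_0$ is $1+t\langle\alpha,i\omega_0\rangle$, which vanishes for some $t>0$.

For this $t$, a subset of the disc $D(Y_0,r)$ of area $(1-o(1))\pi r^2$ is mapped into an $o(r)$-neighbourhood of a segment of length $O(r)$. This contradicts (8). Hence $\nabla V=0$ almost everywhere in the connected set $\mathbf C\setminus Z$. □

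**Proof of Theorem 4.1 (ii).** Suppose the rate is beaten at all test densities. By Lemma 2.1 and linearity,

$$\|b_h\|_2=o(h^{3/2})\qquad\text{for }f=1,x_1,x_2,x_3.$$

Let us verify the hypotheses of Proposition 4.4 for $v=u^2$.

Let $\psi$ be a spherical polynomial of degree at most $\lambda$ with $\|\psi\|_2=1$. Denote by $B(t)$ the right side of (3), with $h$ replaced by an arbitrary real $t$. Since $K$ is even, so is $B$. Moreover, $|B(t)|\le\|b_{|t|}\|_2$ for $0<|t|\le1$, and $|B(t)|\le C\|\psi\|_\infty\le C\lambda$ for all $t$.

For fixed $y$ and $|z|\le1$, the function $t\mapsto\psi(\Phi_{tz}y)$ is a finite combination of exponentials $e^{i\nu t}$ with $|\nu|\le\lambda$. Choose a Schwartz function $\chi$ with $\int\chi(t)e^{i\nu t}dt=-\nu^2$ for $|\nu|\le1$. Then

$$\int f\langle\Sigma,\nabla^2\psi\rangle\,d\mu=B''(0)=\lambda^2\int\chi(t)B(t/\lambda)\,dt.$$

The absolute value of this is at most

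$$\lambda^2\int_{|t|\le\lambda}|\chi(t)|\,\|b_{|t|/\lambda}\|_2\,dt+C\lambda^3\int_{|t|>\lambda}|\chi(t)|\,dt=o(\lambda^{1/2}),$$

by dominated convergence. The bound does not depend on $\psi$. Thus $\operatorname{div}\operatorname{div}(f\Sigma)\in\mathcal B^{-1/2}$.

By (4), $\Sigma$ is a constant multiple of the metric plus a nonzero constant multiple of

$$Q=e_1\otimes e_1-e_2\otimes e_2.$$

Hence $\operatorname{div}\operatorname{div}(fQ)\in\mathcal B^{-1/2}$ for $f=1,x_1,x_2,x_3$. The identity

$$2\langle\operatorname{div}Q,\nabla f\rangle=\operatorname{div}\operatorname{div}(fQ)-f\operatorname{div}\operatorname{div}Q-\langle Q,\nabla^2f\rangle$$

now shows that $\operatorname{div}Q\in\mathcal B^{-1/2}$.

In a chart, $\operatorname{div}Q$ equals $2\rho^{-2}\partial v$ plus a locally bounded term. Since $\partial$ is elliptic, $v$ belongs locally to $\mathcal B^{1/2}$. This is (5).

Next take the Hodge decomposition on $S_2$,

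$$\operatorname{div}Q=\nabla\varphi_0+(\nabla\varphi)^\perp,$$

with real $\varphi_0,\varphi\in L^2$. Here $\Delta\varphi_0=\operatorname{div}\operatorname{div}Q\in\mathcal B^{-1/2}$, so

$$\nabla\varphi_0\in\mathcal B^{1/2}\subset H^{1/3}\subset L^3.$$

In the chart $(\nabla\varphi)^\perp=2i\rho^{-2}\bar\partial\varphi$. This gives (6).

By Proposition 4.4 and Lemma 7.2, every blow-up sequence of $u^4$ has a subsequence converging to a constant. This contradicts Lemma 7.1. □

**Proof of Theorem 4.2.** If the rate is beaten, Lemma 2.1 gives $\|b_h\|_2=o(h)$ for the uniform density.

(i) By the derivative bound and the Arzelà–Ascoli theorem, every blow-up sequence of $u^4$ has a subsequence converging, outside at most one point, to a locally Lipschitz function. Lemma 7.2 makes the limit constant, contrary to Lemma 7.1.

(ii) Take the kernel from the proof of Theorem 3.1 (ii), with $d=s=2$. Choose $L_0\ge0$, and choose $L_1,L_2$ small and supported where $L_0$ is positive. Then $K\ge0$.

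Lemma 6.1 gives $\operatorname{div}e_1,\operatorname{div}e_2\in\mathcal B^0$. Up to sign, $\operatorname{div}e_2$ is the curl of $e_1$. By ellipticity $e_1\in\mathcal B^1$, so $u$ has vanishing mean oscillation. This contradicts Lemma 7.1. □

## 8 Proof of Proposition 4.4

Matrices are measured in the operator norm. Two published results will be used.

**(A)** (Astala, Iwaniec and Martin, 2009, Chapters 3 and 5.) Let $g$ be a nonconstant Lipschitz map of a plane domain with $|Dg|^2\le M\det Dg$ almost everywhere. Such a map is called $M$-quasiregular. It is a holomorphic function composed with an $M$-quasiconformal homeomorphism, and the latter is locally Hölder continuous with exponent $1/M$. In particular, $g$ has positive local degrees and is locally injective outside a closed discrete set. Its local inverses are quasiconformal, and hence locally Lipschitz if $(Dg)^{-1}$ is bounded.

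**(B)** (Friesecke, James and Müller, 2002, Theorem 3.1.) For every disc $D$ and every $g\in H^1(D;\mathbf R^2)$ there is $\Theta\in SO(2)$ such that

$$\int_D|Dg-\Theta|^2\le C\int_D\operatorname{dist}^2(Dg,SO(2)),$$

where $C$ is an absolute constant.

The plan is to build a sequence of maps whose derivatives depend on $v$ and have nearly constant singular values. Consecutive maps will differ by a near isometry, to which (B) applies.

**Step 1: almost closed forms.** Fix a sign, and for $k\ge1$ put

$$\nu_k=\pm\sqrt{k(k+1)},\qquad c_k=k/\nu_k,\qquad\beta_k=v^ke^{i\nu_k\varphi}(dx+c_kv\,d\bar x).$$

Let us prove that $d\beta_k\in L^3_{loc}$, by the commutator argument of Constantin, E and Titi (1994).

Mollify $v,\varphi,F$ with a smooth probability density $\zeta_\epsilon$ of width $\epsilon$. Call the results $w,\phi,G$, so that $\partial w-i\bar\partial\phi=G$. Put $m=1-|w|^2$. Then

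$$m(x)=\frac12\iint\zeta_\epsilon(x-y)\zeta_\epsilon(x-y')|v(y)-v(y')|^2\,dy\,dy'.$$

By (5), $m/\epsilon$ and $\nabla m$ tend to zero in $L^1_{loc}$. Also $|w|\le1$ and $|\nabla w|\le C/\epsilon$. Differentiating $|w|^2=1-m$ gives

$$\bar\partial w=-w^2\,\overline{\partial w}+m\bar\partial w-w\bar\partial m=iw^2\partial\phi-w^2\bar G+o(1),$$

where $o(1)$ refers to $L^1_{loc}$. Since $c_k\nu_k=k$ and $c_k(k+1)=\nu_k$,

$$\begin{aligned}\bar\partial(w^ke^{i\nu_k\phi})-c_k\partial(w^{k+1}e^{i\nu_k\phi})&=e^{i\nu_k\phi}\big[kw^{k-1}(\bar\partial w-iw^2\partial\phi)-\nu_kw^k(\partial w-i\bar\partial\phi)\big]\\&=-e^{i\nu_k\phi}\big[kw^{k+1}\bar G+\nu_kw^kG\big]+o(1).\end{aligned}$$

Letting $\epsilon\to0$ proves the claim.

By solving a Poisson equation near $p$, we can write $\beta_k=dg_k+\vartheta_k$ with $\vartheta_k\in W^{1,3}$. Then $\vartheta_k$ is continuous and $g_k$ is Lipschitz. Regard the complex-valued forms as real $2\times2$ matrix fields, and put

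$$g_{kj}(X)=r_j^{-1}[g_k(p_j+r_jX)-g_k(p_j)]+\vartheta_k(p_j)X.$$

For each fixed $k$,

$$Dg_{kj}-\beta_k(p_j+r_j\,\cdot)\to0\quad\text{in }L^\infty_{loc}.\tag{9}$$

**Step 2: the derivatives.** The matrix $\beta_k$ is a rotation times $I+c_kT$, where the reflection $T:z\mapsto v\bar z$ does not depend on $k$. Its singular values are $1\pm|c_k|$ and its determinant is $1/(k+1)$. By (9), on any fixed disc and for large $j$,

$$|Dg_{kj}|\le2,\qquad|(Dg_{kj})^{-1}|\le6k,\qquad\frac1{3k}\le\det Dg_{kj}\le\frac1k.\tag{10}$$

The matrix $\beta_{k+1}\beta_k^{-1}$ is the rotation

$$W_k=v\,e^{i(\nu_{k+1}-\nu_k)\varphi}$$

times a symmetric matrix with eigenvalues $(1\pm|c_{k+1}|)/(1\pm|c_k|)$. These lie on opposite sides of one, and their ratio is

$$\Big(\frac{\sqrt{k+2}+\sqrt{k+1}}{\sqrt{k+1}+\sqrt k}\Big)^2<1+\frac1k\le2.$$

Put $H_{kj}=Dg_{k+1,j}(Dg_{kj})^{-1}$ and $W_{kj}=W_k(p_j+r_j\,\cdot)$. On any fixed disc and for large $j$,

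$$|H_{kj}-W_{kj}|\le1/k,\qquad|H_{kj}|^2\le M\det H_{kj}\quad\text{with some }M<2.\tag{11}$$

The two choices of sign give functions $W_{kj}^+$ and $W_{kj}^-$, and

$$W_{kj}^+W_{kj}^-=V_j.\tag{12}$$

**Step 3: a common domain of local injectivity.** Pass to a subsequence along which $g_{1j}$ converges locally uniformly, for both signs. By weak continuity of Jacobians, each limit has Jacobian $1/2$. Being Lipschitz, it is a nonconstant quasiregular map. Let $Z$ be the union of the two branch sets. It is closed and discrete by (A).

Let $X_0\notin Z$. Each limit is injective on a closed disc about $X_0$. For large $j$, the degree of $g_{1j}$ on this disc is one at every point of a fixed neighbourhood of the limiting image of $X_0$. Local degrees are positive, so each such point has exactly one preimage. Hence there is a disc $D=D(X_0,r_0)$ on which $g_{1j}$ is injective for all large $j$ and both signs.

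We claim that, for every $k$, the map $g_{kj}$ is locally injective on this same disc $D$ when $j$ is large. Suppose this holds for $k$, and let $q$ be $g_{k+1,j}$ composed with a local inverse of $g_{kj}$. By (10) and (11), $q$ is $M$-quasiregular with $M<2$, and its Jacobian is bounded below by a positive constant.

If $q$ had local degree $N\ge2$ at a point $\xi_0$, then (A) would give $|q(\xi)-q(\xi_0)|\le C|\xi-\xi_0|^{N/M}$ nearby. For small $r$, the area formula would then yield

$$cr^2\le\int_{D(\xi_0,r)}\det Dq\le CNr^{2N/M}.$$

This is impossible, because $N/M>1$. The claim follows by induction.

**Step 4: the translation estimate.** Fix $k$, a sign and a sufficiently large $j$. Write

$$g=g_{kj},\qquad W=W_{kj},\qquad\delta=\frac{r_0}{24k},\qquad D_t=D(X_0,tr_0).$$

The constants $C$ below are absolute.

By (10), the local inverses of $g$ lengthen paths by a factor of at most $6k$. Let $X\in D_{1/2}$. Every segment of length less than $\delta$ starting at $g(X)$ can therefore be lifted to a path starting at $X$, and the lift stays within $r_0/4$ of $X$. As in John (1968), these lifts define an inverse branch $\phi_X$ of $g$ on the whole disc $D(g(X),\delta)$.

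Denote the image of this disc by $N_X$, and the image of $D(g(X),\delta/2)$ by $N_X'$. The Jacobian of $\phi_X$ lies between $k$ and $3k$. In particular, $|N_X'|\ge\pi k\delta^2/4$.

Apply (B) to $g_{k+1,j}\circ\phi_X$, whose derivative is $H_{kj}\circ\phi_X$. By (11) and a change of variables, there is a constant $\Theta_X$ with

$$\int_{N_X}|W-\Theta_X|^2\le C\delta^2/k.$$

Let $Y\in N_X'$ and $|\tau|\le\delta/5$. Since $|Dg|\le2$, the segment from $Y$ to $Y+\tau$ is mapped into $D(g(X),\delta)$. Uniqueness of lifts gives $Y+\tau\in N_X$. Thus

$$\int_{N_X'}|W(Y+\tau)-W(Y)|^2\,dY\le C\delta^2/k.\tag{13}$$

If $Y\in D_{1/4}$, then $N_Y'\subset D_{1/2}$. Moreover, $X\in N_Y'$ implies $Y\in N_X'$, as is seen by reversing the lifted segment. Each $Y\in D_{1/4}$ therefore belongs to $N_X'$ for a set of points $X\in D_{1/2}$ of area at least $\pi k\delta^2/4$.

Integrate (13) over $X\in D_{1/2}$ and use Fubini's theorem. This bounds $\int_{D_{1/4}}|W(Y+\tau)-W(Y)|^2dY$ by $Cr_0^2/k^2$. Using both signs and (12), we obtain, for all $j\ge j(k)$,

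$$\int_{D_{1/4}}|V_j(Y+\tau)-V_j(Y)|^2\,dY\le\frac{Cr_0^2}{k^2}\qquad\text{whenever }|\tau|\le\frac{r_0}{120k}.\tag{14}$$

Since $k$ is arbitrary, the Kolmogorov–Riesz theorem shows that $(V_j)$ is precompact in $L^2_{loc}(D_{1/4})$. Cover $\mathbf C\setminus Z$ by countably many such discs and take a diagonal subsequence. As $|V_j|=1$, it converges in $L^2_{loc}(\mathbf C)$ to some $V$.

The limit satisfies (14) for every $k$. Choosing $k$ comparable to $r_0/|\tau|$ gives

$$\|V(\cdot+\tau)-V\|_{L^2(D_{1/4})}\le C|\tau|$$

for small $\tau$. Hence $V\in H^1_{loc}(\mathbf C\setminus Z)$. □

## References

[1] Astala, K., Iwaniec, T. and Martin, G. (2009). *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane.* Princeton University Press.

[2] Bae, E. and Polonik, W. (2026). Kernel smoothing on manifolds. arXiv:2601.16777.

[3] Bai, Z. D., Rao, C. R. and Zhao, L. C. (1988). Kernel estimators of density function of directional data. *J. Multivariate Anal.* **27** 24–39.

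[4] Ball, J. M. and James, R. D. (1987). Fine phase mixtures as minimizers of energy. *Arch. Rational Mech. Anal.* **100** 13–52.

[5] Bott, R. and Milnor, J. (1958). On the parallelizability of the spheres. *Bull. Amer. Math. Soc.* **64** 87–89.

[6] Brezis, H. and Nirenberg, L. (1995). Degree theory and BMO. Part I: Compact manifolds without boundaries. *Selecta Math.* **1** 197–263.

[7] Canevari, G., Segatti, A. and Veneroni, M. (2015). Morse's index formula in VMO for compact manifolds with boundary. *J. Funct. Anal.* **269** 3043–3082.

[8] Constantin, P., E, W. and Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. *Comm. Math. Phys.* **165** 207–209.

[9] De Lellis, C. and Ignat, R. (2015). A regularizing property of the 2D-eikonal equation. *Comm. Partial Differential Equations* **40** 1543–1557.

[10] Friesecke, G., James, R. D. and Müller, S. (2002). A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.* **55** 1461–1506.

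[11] Georgiadis, A. G. and Percival, A. P. (2025). Rate-optimal and computationally efficient nonparametric estimation on the circle and the sphere. arXiv:2511.13664.

[12] Gevirtz, J. (2000). Hencky–Prandtl nets and constant principal strain mappings with isolated singularities. *Ann. Acad. Sci. Fenn. Math.* **25** 187–238.

[13] Hall, P., Watson, G. S. and Cabrera, J. (1987). Kernel density estimation with spherical data. *Biometrika* **74** 751–762.

[14] John, F. (1968). On quasi-isometric mappings, I. *Comm. Pure Appl. Math.* **21** 77–110.

[15] Kervaire, M. (1958). Non-parallelizability of the $n$-sphere for $n>7$. *Proc. Nat. Acad. Sci. U.S.A.* **44** 280–283.

[16] Klemelä, J. (manuscript). *Integrated Risk of the Kernel Estimator with Spherical Data.* Rolf Nevanlinna Institute, University of Helsinki.

[17] Klemelä, J. (2000). Estimation of densities and derivatives of densities with directional data. *J. Multivariate Anal.* **73** 18–40.

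[18] McEwen, J. D. (2026). Unifying spherical convolutions through lifting. arXiv:2610.13892.

[19] Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. *Statist. Probab. Lett.* **73** 297–304.

[20] Szegő, G. (1975). *Orthogonal Polynomials.* 4th ed. American Mathematical Society, Providence.

[21] Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

[22] Triebel, H. (1992). *Theory of Function Spaces II.* Birkhäuser, Basel.

[23] Wu, H.-T. and Wu, N. (2022). Strong uniform consistency with rates for kernel density estimators with general kernels on manifolds. *Inf. Inference* **11** 781–799.
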